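# A Short Proof that the do-calculus is Sound and Complete in C-DMGs over ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal relations are known only between groups of variables, they can be recorded in a cluster directed mixed graph (C-DMG). Such a graph stands for many acyclic directed mixed graphs (ADMGs) and may itself have cycles. Ferreira and Assaad proved that a rule of the do-calculus that applies in a C-DMG applies in every compatible ADMG. They also proved the converse when the cluster sizes are unknown or no cluster of size one lies on a directed cycle. We give a shorter proof of both statements under the same hypotheses, treating d-separation and the three rules together. A rule fails exactly when two sets are connected, in the ordinary sense, in a pruned graph. Soundness holds because merging vertices preserves connectivity. Completeness holds because every directed cycle of the pruned graph has an edge that can be deleted harmlessly. The only external result we use is the validity of Pearl's rules in an ADMG.

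## 1 Introduction

To identify a causal effect is to rewrite an interventional distribution $\Pr(\mathbf y\mid do(\mathbf x))$ in terms of the observational one. Given an acyclic directed mixed graph (ADMG), the three rules of the do-calculus (Pearl, 1995) supply the rewriting steps, each licensed by a d-separation.

Often one knows only which groups of variables influence which others. The resulting cluster directed mixed graph (C-DMG) can have directed cycles even though the underlying ADMG has none. Anand et al. (2023) extended the do-calculus to acyclic cluster graphs, and Ferreira and Assaad (2025a) extended it to clusters that are time series. The main theorem of Ferreira and Assaad (2025b) covers arbitrary clusters. It states that the rules are sound in a C-DMG and that, under a condition on cluster sizes, a rule that fails in the C-DMG fails in some compatible ADMG.

Their proof follows active paths between the two levels. It extracts a primary path from a walk and checks that it stays active. It lifts an active path and the descendants of its colliders using a total order and four families of edges. It then compares mutilated graphs across the levels, for each rule and in each direction. Yvernes (2025) and Yvernes et al. (2025) handle arbitrary known cluster sizes with a different criterion, which searches an unfolded graph for a connecting structure that passes an acyclicity test.

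We reprove the theorem of Ferreira and Assaad (2025b) in three steps:

- We express each rule as a test of ordinary connectivity. After this step, colliders and mutilated graphs no longer appear.
- We observe that the failure of a rule passes along edge-preserving maps. Applied to the map from variables to clusters, this is soundness.
- We show that a rule that fails in a graph fails in an acyclic subgraph. Copying that subgraph into a compatible ADMG gives completeness.

Several ingredients are borrowed. The connectivity test for d-separation in DAGs is from Darwiche (2009, Chapter 4) and is a relative of moralization (Lauritzen et al., 1990). We prove the version we need by a standard rerouting argument, also used by Yvernes (2025, Theorem 1). Our test for Rule 3 corresponds to the condition on roots in Yvernes et al. (2025, Theorem 2). Realizing all cluster edges with two variables per cluster is a device of Ferreira and Assaad (2025b) and Yvernes (2025). Witnessing a d-connection in a sparse subgraph goes back, for DAGs, to Geiger and Pearl (1990). Our contribution is the cycle-breaking argument and the reduction of the whole theorem to it.

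Section 2 fixes the setting. Section 3 states the theorems and the three properties behind them. Section 4 explains where cluster sizes matter, and Section 5 discusses the scope of the result. The appendix contains the complete proofs.

## 2 Notation and Definitions

A *graph* $\mathcal G^*$ is finite and has directed edges $\to$ and bidirected edges $\leftrightarrow$. It may have loops and directed cycles. A *walk* is a sequence of vertices with a specified edge, of any type and orientation, between consecutive ones. A *path* is a walk without repeated vertices. Two sets are *connected* if a walk, or equivalently a path, joins a vertex of one to a vertex of the other. We write $An(\mathbb S,\mathcal G^*)$ for the set of vertices with a directed path to $\mathbb S$, including $\mathbb S$ itself.

**Definition 1 (ADMG).** An ADMG is a graph with no loop and no directed cycle.

An acyclic structural causal model (SCM) with independent exogenous variables induces an ADMG on its observed variables. There, $U\to V$ means that $U$ is an argument of the mechanism of $V$, and $U\leftrightarrow V$ means that their mechanisms share an exogenous argument. Every ADMG arises in this way.

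**Definition 2 (C-DMG over ADMGs).** Partition the vertices of an ADMG $\mathcal G$ into clusters. The associated C-DMG $\mathcal G^c$ has the clusters as vertices. It has an edge $C\to D$ (resp. $C\leftrightarrow D$) exactly when $\mathcal G$ has an edge $U\to V$ (resp. $U\leftrightarrow V$) with $U\in C$ and $V\in D$, where $C=D$ is allowed. Any ADMG that yields $\mathcal G^c$ is *compatible* with it.

We fix pairwise disjoint vertex sets $\mathbb X,\mathbb Y,\mathbb Z,\mathbb W$ and regard them as *marks* on vertices. A subgraph inherits the marks, and a variable inherits the mark of its cluster. Thus $\mathbb X$ denotes a set of clusters in $\mathcal G^c$ and the union of those clusters in a compatible ADMG. A *macro causal effect* is an effect $\Pr(\mathbf y\mid do(\mathbf x))$ between two such unions.

The completeness statements use the hypothesis of Ferreira and Assaad (2025b).

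**Assumption 1.** Either the cluster sizes are not prescribed, so that compatible ADMGs may have clusters of any size, or no cluster of size one shares a strongly connected component with another cluster.

## 3 Identification of Macro Causal Effects through Connectivity

Theorems 1–4 below are the theorems with the same numbers in Ferreira and Assaad (2025b). We state them first and then give the characterization from which all four follow.

### 3.1 The d-separation in a C-DMG

**Definition 3 (d-separation).** An interior vertex of a path is a *collider* if both adjacent edges of the path have an arrowhead at it. The path is *active* given $\mathbb W$ if its colliders lie in $An(\mathbb W,\mathcal G^*)$ and its other vertices lie outside $\mathbb W$. The set $\mathbb W$ *d-separates* $\mathbb X$ and $\mathbb Y$ if no path between them is active given $\mathbb W$.

**Theorem 1 (Soundness of d-separation).** *If $\mathbb W$ d-separates $\mathbb X$ and $\mathbb Y$ in $\mathcal G^c$, it does so in every compatible ADMG.*

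**Theorem 2 (Completeness of d-separation).** *Suppose Assumption 1 holds. If $\mathbb W$ d-separates $\mathbb X$ and $\mathbb Y$ in every compatible ADMG, it does so in $\mathcal G^c$.*

### 3.2 The do-calculus in a C-DMG

In a subscript, $\overline{\mathbb A}$ deletes the edges with an arrowhead in $\mathbb A$, and $\underline{\mathbb A}$ deletes the directed edges leaving $\mathbb A$. Put $\mathbb N=\mathbb X\setminus An(\mathbb W,\mathcal G^*_{\overline{\mathbb Z}})$.

**Definition 4 (Rules of the do-calculus).** Rule $i$ *applies* in $\mathcal G^*$ if $\mathbb Z\cup\mathbb W$ d-separates $\mathbb X$ and $\mathbb Y$ in the mutilated graph of row $i$. Otherwise it *fails*.

| Rule | Mutilated graph | Equality |
|---|---|---|
| 1 | $\mathcal G^*_{\overline{\mathbb Z}}$ | $\Pr(\mathbf y\mid do(\mathbf z),\mathbf x,\mathbf w)=\Pr(\mathbf y\mid do(\mathbf z),\mathbf w)$ |
| 2 | $\mathcal G^*_{\overline{\mathbb Z}\,\underline{\mathbb X}}$ | $\Pr(\mathbf y\mid do(\mathbf z),do(\mathbf x),\mathbf w)=\Pr(\mathbf y\mid do(\mathbf z),\mathbf x,\mathbf w)$ |
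| 3 | $\mathcal G^*_{\overline{\mathbb Z}\,\overline{\mathbb N}}$ | $\Pr(\mathbf y\mid do(\mathbf z),do(\mathbf x),\mathbf w)=\Pr(\mathbf y\mid do(\mathbf z),\mathbf w)$ |

Pearl (1995, Theorem 3) proved that if Rule $i$ applies in the ADMG of an SCM, then equality $i$ holds in that SCM. As usual, distributions are assumed positive, so that the conditional probabilities are defined.

**Theorem 3 (Soundness of the do-calculus).** *If Rule $i$ applies in $\mathcal G^c$, it applies in every compatible ADMG. Hence equality $i$ holds in every SCM whose ADMG is compatible with $\mathcal G^c$.*

**Theorem 4 (Completeness of the do-calculus).** *Suppose Assumption 1 holds. If Rule $i$ fails in $\mathcal G^c$, it fails in some compatible ADMG.*

The next example shows why we avoid comparing mutilated graphs across the two levels. As Yvernes et al. (2025) note, the set $\mathbb N$ of an ADMG need not be a union of clusters.

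**Example 1.** Take the C-DMG $\{Y\}\to\{X_1,X_2\}\to\{W\}$, with the evident marks, and the compatible ADMG with edges $Y\to X_1$ and $X_2\to W$. In neither graph does $\mathbb W$ d-separate $\mathbb X$ and $\mathbb Y$. In the C-DMG, $\mathbb N=\emptyset$ and Rule 3 fails. In the ADMG, $\mathbb N=\{X_1\}$ and Rule 3 applies. So an ADMG that witnesses the relevant d-connection need not witness the failure of the rule.

### 3.3 Failure of a rule: a graphical characterization

**Definition 5 (Pruned graph).** Define $\mathbb T_i\subseteq\mathbb R_i$ by

| Rule | $\mathbb T_i$ | $\mathbb R_i$ |
|---|---|---|
| 1 | $\mathbb W$ | $\mathbb X\cup\mathbb Y\cup\mathbb W$ |
| 2 | $\mathbb X\cup\mathbb W$ | $\mathbb X\cup\mathbb Y\cup\mathbb W$ |
| 3 | $\mathbb W$ | $\mathbb Y\cup\mathbb W$ |

To obtain $P_i(\mathcal G^*)$, delete the vertices of $\mathbb Z$ and the directed edges leaving $\mathbb T_i$. Then take the subgraph induced by the ancestors of $\mathbb R_i$.

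Deleting the edges leaving $\mathbb T_i$ does not change the ancestors of $\mathbb R_i$, because a directed path can be stopped at its first vertex in $\mathbb R_i$. The following properties hold in every graph, cyclic or not.

**Property 1 (Connectivity).** *Rule $i$ fails in $\mathcal G^*$ if and only if $\mathbb X$ and $\mathbb Y$ are connected in $P_i(\mathcal G^*)$.*

A *homomorphism* is a map between the vertex sets of two graphs that preserves marks and their absence, and sends every edge to an edge of the same type and direction.

**Property 2 (Transfer).** *If Rule $i$ fails in $\mathcal H$ and there is a homomorphism from $\mathcal H$ to $\mathcal H'$, then Rule $i$ fails in $\mathcal H'$.*

**Property 3 (Breaking cycles).** *If Rule $i$ fails in $\mathcal G^*$, it fails in a subgraph of $\mathcal G^*$ that is an ADMG.*

The subgraph in Property 3 is found by cutting each directed cycle just after its vertex closest to $\mathbb R_i$.

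**Example 2.** Consider Rule 1 in the graph with edges $X\to A\leftarrow Y$, $A\rightleftarrows B$ and $B\to W$. Pruning removes nothing, so the rule fails. The vertex of the cycle closest to $\mathbb R_1=\{X,Y,W\}$ along directed paths is $B$. We delete $B\to A$, and the rule still fails. Deleting $A\to B$ instead would have made it apply.

## 4 Where the size of the clusters matters

Properties 1–3 do not mention clusters. Assumption 1 is used only in the last step, where we copy the acyclic subgraph into the variables and realize the other cluster edges without creating a cycle.

Some hypothesis is needed there, as Ferreira and Assaad (2025b, Section 4) show with the cycle $\{X\}\to\{Y\}\to\{U_1,U_2\}\to\{X\}$. With $\mathbb Z=\mathbb W=\emptyset$, Rule 2 fails because of the subgraph $\{Y\}\to\{U_1,U_2\}\to\{X\}$. Every compatible ADMG contains $X\to Y$, so none contains a copy of this subgraph, and Rule 2 applies in all of them.

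## 5 Conclusion and discussion

Soundness and completeness of d-separation and of the do-calculus in C-DMGs come from applying Property 2 to two homomorphisms:

$$\text{compatible ADMG}\longrightarrow\mathcal G^c,\qquad\text{acyclic subgraph of }\mathcal G^c\longrightarrow\text{compatible ADMG}.$$

The proof is constructive, and the witnessing ADMG has edges at no more than two variables of each cluster.

The scope is that of the original theorem. Completeness is rule by rule, which Yvernes et al. (2025) call *atomic* completeness, and the witness may depend on the rule and on the four sets. Like the original, Theorem 4 does not assert that every identifiable macro effect has a derivation in the C-DMG. We have not revisited the separate SC-hedge criterion for non-identifiability (Ferreira and Assaad, 2025b, Theorem 5).

## A Appendix

### A.1 Proofs of the three properties

**Proof of Property 1.** In each mutilated graph, a vertex of $\mathbb Z$ receives no arrowhead and is conditioned on. It therefore lies on no active path and is a descendant of no other vertex. Deleting $\mathbb Z$ thus changes neither the active paths nor $\mathbb N$, and we may assume $\mathbb Z=\emptyset$.

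*Rule 1.* Let $\pi$ be an active path from $\mathbb X$ to $\mathbb Y$. From any vertex of $\pi$, following directed edges of $\pi$ forwards leads to a collider or an endpoint. So all its vertices are ancestors of $\mathbb R_1$. The tail of a directed edge of $\pi$ is not a collider, so it is outside $\mathbb W$. Hence $\pi$ lies in $P_1(\mathcal G^*)$.

Conversely, let $\pi$ be a path from $\mathbb X$ to $\mathbb Y$ in $P_1(\mathcal G^*)$ with the fewest colliders. No directed edge of $P_1(\mathcal G^*)$ leaves $\mathbb W$, so only colliders of $\pi$ can lie in $\mathbb W$. Suppose a collider $V$ is not an ancestor of $\mathbb W$. Then $P_1(\mathcal G^*)$ has a directed path $\rho$ from $V$ to $\mathbb X\cup\mathbb Y$, and by symmetry we may assume that $\rho$ ends in $\mathbb Y$. Follow $\pi$ from $\mathbb X$ until it first meets $\rho$, which happens at $V$ at the latest, and then follow $\rho$. Every collider of this new path is a collider of $\pi$ strictly before $V$, contradicting minimality. So $\pi$ is active.

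*Rule 2.* This is Rule 1 in $\mathcal G^*_{\underline{\mathbb X}}$, and $P_1(\mathcal G^*_{\underline{\mathbb X}})=P_2(\mathcal G^*)$.

*Rule 3.* This is Rule 1 in $\mathcal G^*_{\overline{\mathbb N}}$. If $\mathcal G^*$ has a directed path from $\mathbb N$ to $\mathbb Y$, take a shortest one. It meets $\mathbb N$ only at its start, and it avoids $\mathbb W$ by the definition of $\mathbb N$. It is therefore active in $\mathcal G^*_{\overline{\mathbb N}}$ and lies in $P_3(\mathcal G^*)$, so both sides of the equivalence hold.

Otherwise, $\mathbb A=An(\mathbb Y\cup\mathbb W,\mathcal G^*)$ is disjoint from $\mathbb N$ and contains $\mathbb X\setminus\mathbb N$. In $\mathcal G^*_{\overline{\mathbb N}}$, the ancestors of $\mathbb R_1$ are then $\mathbb A\cup\mathbb N$, and a vertex of $\mathbb N$ receives no arrowhead and has no child in $\mathbb A$. So $P_1(\mathcal G^*_{\overline{\mathbb N}})$ is $P_3(\mathcal G^*)$ together with the isolated vertices $\mathbb N$, and the case of Rule 1 gives the equivalence. ∎

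**Proof of Property 2.** The deletions of $\mathbb Z$ and of the edges leaving $\mathbb T_i$ depend only on marks, and a directed path to $\mathbb R_i$ maps to a directed walk to $\mathbb R_i$. So the homomorphism sends $P_i(\mathcal H)$ into $P_i(\mathcal H')$. It sends a walk from $\mathbb X$ to $\mathbb Y$ to another such walk, and Property 1 concludes. ∎

**Proof of Property 3.** Let $\mathcal F$ be $P_i(\mathcal G^*)$ with its loops removed. Then:

(a) every vertex of $\mathcal F$ has a directed path in $\mathcal F$ to $\mathbb R_i$;

(b) $\mathbb X$ and $\mathbb Y$ are connected in $\mathcal F$.

Suppose $\mathcal F$ has a directed cycle. Choose a vertex $U$ of the cycle whose directed distance to $\mathbb R_i$ in $\mathcal F$ is smallest, and delete the edge $U\to V$ of the cycle. Since $V$ is no closer to $\mathbb R_i$ than $U$, no vertex uses this edge on a shortest directed path to $\mathbb R_i$, so (a) persists. The rest of the cycle still joins $U$ and $V$, so (b) persists.

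Repeat until $\mathcal F$ is an ADMG. As $\mathcal F$ is a subgraph of $P_i(\mathcal G^*)$ satisfying (a), we have $P_i(\mathcal F)=\mathcal F$. By (b) and Property 1, Rule $i$ fails in $\mathcal F$. ∎

### A.2 Proof of Theorems 1 and 3

Let $\mathcal G$ be a compatible ADMG. Sending each variable to its cluster is a homomorphism from $\mathcal G$ to $\mathcal G^c$. By Property 2, a rule that applies in $\mathcal G^c$ cannot fail in $\mathcal G$, and Pearl's theorem gives the equality. This proves Theorem 3. Theorem 1 is the case of Rule 1 with $\mathbb Z=\emptyset$. ∎

### A.3 Proof of Theorems 2 and 4

Suppose Rule $i$ fails in $\mathcal G^c$, and let $\mathcal F$ be the subgraph given by Property 3. If the cluster sizes are not prescribed, give every cluster two variables. If they are prescribed, a cluster of size one has no loop, since ADMGs have none. In both cases, by Assumption 1, no closed directed walk of positive length passes through a cluster of size one.

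Choose variables $C^0,C^1$ in each cluster $C$, distinct unless $|C|=1$. Let $\mathcal G$ be the graph on all the variables with the following edges:

1. $C^1\to D^1$ for each edge $C\to D$ of $\mathcal F$, and likewise for $\leftrightarrow$;
2. $C^0\to D^1$ for each edge $C\to D$ of $\mathcal G^c$, and likewise for $\leftrightarrow$.

The graph $\mathcal G$ has no loop, and clustering it gives exactly $\mathcal G^c$. Suppose an edge $C^0\to D^1$ of the second kind lies on a directed cycle. Then $C^0$ has a parent, which forces $C^0=C^1$ and so $|C|=1$. But the cycle maps to a closed directed walk through $C$, a contradiction. The edges of the first kind form a copy of $\mathcal F$, which has no directed cycle. Hence $\mathcal G$ is a compatible ADMG.

The map $C\mapsto C^1$ is a homomorphism from $\mathcal F$ to $\mathcal G$, so Rule $i$ fails in $\mathcal G$ by Property 2. This proves Theorem 4. Theorem 2 is the contrapositive of the case of Rule 1 with $\mathbb Z=\emptyset$. ∎
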